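# A Wilks Theorem at and near the Singular Points of Multivariate ARMA Models with an Invertibility Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

ARMA($p,q$) models for $m$ time series, with all coefficients free, are fitted by conditional Gaussian likelihood. The innovations are i.i.d., with nonsingular covariance and finite fourth moments. The zeros of the fitted models are kept in a fixed disc of radius $\rho<1$ which contains the true poles and zeros.

It is shown that the closure of the ARMA($p,q$) class is locally the product of a Euclidean space and the cone of systems of McMillan degree at most $k$, where $k$ measures the failure of identifiability. The chart is isometric to first order for the Fisher metric. Consequently the likelihood ratio has a limit law which depends on the true system only through $k$, and the test of the true McMillan degree is asymptotically free of nuisance parameters. The theory also covers sequences of systems approaching a singular point at any speed, with poles and zeros in a smaller disc. This yields the sharp uniform critical value for a joint increase of $p$ and $q$, and a uniform bound on the asymptotic prediction loss.

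MSC-class: 62M10; 62F05; 93B30; 93B29

## 1 Introduction

The orders of a time series model are usually chosen by comparing the likelihoods of neighbouring models. For ARMA models Wilks' chi-square law does not justify this comparison, because the larger model need not be identifiable. With several series the difficulty is present even at the smallest correct orders.

Farias Neto [FN] studied the multivariate ARMA($p,p$) class with full coefficient matrices. He showed that it is not a manifold, and likened its exceptional points to the vertex of a cone. He also suggested that working with this class, in spite of its lack of identifiability, might cost little. Three questions follow: which cone it is, what replaces the chi-square law there, and how large the cost is.

For a single series much is known. Hannan [HA] treated the test of white noise against ARMA(1,1); see also [AP]. Veres [VE] studied overparametrized models of higher order. Dacunha-Castelle and Gassiat [DG] expressed the limit, for arbitrary scalar orders, through suprema of a Gaussian process. Andrews and Cheng [AC] obtained a theory uniform in the true parameter for the scalar ARMA(1,1) model. General results reduce such limits to the determination of a tangent cone [CH, DR, EH]. For several series, the usual remedies are identifying restrictions, such as echelon forms, or penalties [HD, DM]. No limit law covering the singular points of the unrestricted multivariate model is known to the author.

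Such a law is obtained here, under the assumptions listed in the abstract. Twice the log-likelihood ratio between the fitted ARMA($p,q$) model and the true system converges in law to

$$\chi^2_{m^2(p+q)-2mk}+\Lambda_k .$$

Here $mk$ is the dimension of the set of coefficient values representing the true system. The variable $\Lambda_k$ is independent of the first term. It is the energy which a system of degree at most $k$, with poles in the given disc, can extract from a sequence of independent Gaussian matrices. The true poles, zeros and individual Kronecker indices do not appear.

The proof rests on an explicit chart which straightens a whole neighbourhood of each singular point (Theorem 1). It therefore also covers nearly singular systems, with any number of near-cancellations of different sizes (Theorem 2). The consequences for tests are Theorems 3 and 4, and the cost is estimated in Theorem 5.

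The linear fractional map in the chart is the Youla–Kučera parametrization of control theory [VI]. Additivity of degrees under such maps is familiar from partial realization [AN], and the linear part of the chart is the two-sided description of tangent spaces used in rational approximation [BO]. The contribution is to combine these into a normal form for the Fisher metric, and to derive the statistical theory from it.

## 2 Definitions

Let $w=z^{-1}$. Poles and zeros are always located in the $z$-plane. For series $X=\sum_jX_jw^j$ with real $m\times m$ coefficients, put

$$\langle X,X'\rangle=\sum_j\operatorname{tr}(X_jX_j'^T),\qquad \|X\|^2=\langle X,X\rangle,\qquad X^*(w)=X(1/w)^T .$$

The projection $P$ keeps the terms with $j\ge1$. The square summable series containing only such terms form the Hilbert space $\mathcal H$. For $0<\beta\le1$, the norm

$$\|X\|_\beta=\sum_{j\le0}\|X_j\|+\sum_{j\ge1}\beta^{-j}\|X_j\|$$

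is submultiplicative. The elements of $\mathcal H$ for which it is finite form the Banach space $\mathcal H_\beta$.

Let $X$ be rational, without poles on the unit circle. Then $\deg X$ is the rank of the Hankel matrix $(X_{i+j-1})_{i,j\ge1}$. It is the McMillan degree of $PX$, and counts the poles of $X$ in $|z|<1$. The **radius** $r(X)$ is the largest modulus of these poles, or zero if there are none. Thus $\|X\|_\beta<\infty$ exactly when $r(X)<\beta$.

Let $\mathcal O$ be the ring of real rational matrices without poles in $|z|\le1$. Every such $X$ has a right coprime factorization $X=X''X'^{-1}$, meaning that $X',X''\in\mathcal O$ and that $\binom{X'}{X''}$ has a left inverse over $\mathcal O$ [VI]. The zeros of $\det X'$ in $|z|\le1$ are the poles of $X$ there, with their multiplicities. Hence

$$\deg X=-\operatorname{wind}\det X', \tag{1}$$

where $w$ runs counterclockwise round the unit circle. The same holds for left factorizations.

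A **system** is a rational matrix $G=I+G_1w+\cdots$ such that $G$ and $G^{-1}$ are holomorphic for $|w|\le1$. It is ARMA($p,q$) if $G=A^{-1}B$, for polynomials $A,B$ in $w$ of degrees at most $p,q$, with $A(0)=B(0)=I$. A number $\rho\in(0,1)$ is fixed throughout, and $G$ is **admissible** if $r(G^{-1})<\rho$. No bound is imposed on its coefficients.

The observations $y_1,\dots,y_N$ come from $y_t=\sum_{j\ge0}H_je_{t-j}$, where $H$ is a system. The $e_t$ are i.i.d. with a fixed law, having mean zero, covariance $R>0$ and finite fourth moments. The conditional Gaussian log-likelihood, maximized over the covariance, is, up to a constant,

$$\ell_N(G)=-\frac N2\log\det S(G),\qquad S(G)=\frac1N\sum_{t=1}^N\varepsilon_t\varepsilon_t^T,\qquad \varepsilon_t=\sum_{j=0}^{t-1}(G^{-1})_j\,y_{t-j}.$$

The substitution $y\mapsto R^{-1/2}y$, $G\mapsto R^{-1/2}GR^{1/2}$ preserves all the classes and likelihood ratios considered. So $R=I$ is assumed.

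To describe the limits, let $\mathcal X$ be the Banach space of series $x=\sum_{j\ge1}x_jw^j$ with

$$|x|=\sum_j j^{-2}\|x_j\|<\infty .$$

A random element of $\mathcal X$ is **white** if all entries of all its coefficients are independent $N(0,1)$ variables. Define the cones

$$C_k(\tau)=\{Z\in\mathcal H\text{ rational}:\ \deg Z\le k,\ r(Z)<\tau\},\qquad C_k=C_k(\rho).$$

For $Z_0\in C_k$, put

$$\Lambda_k(x;Z_0)=\sup_{Z\in C_k}\big(2\langle Z-Z_0,x\rangle-\|Z-Z_0\|^2\big). \tag{2}$$

At the vertex this becomes

$$\Lambda_k(x):=\Lambda_k(x;0)=\sup_{Z\in C_k,\ \|Z\|\le1}\langle Z,x\rangle^2 .$$

## 3 Why the likelihood sees only one integer

Let $s=q-p$, and put

$$\nu(G)=\deg(w^sG^{-1}),\qquad \mathcal M(n)=\{G\text{ admissible}:\nu(G)\le n\}.$$

For $s=0$, $\nu$ is the McMillan degree, and $\mathcal M(n)$ is the class of state space models of dimension $n$. In general, comparison of the Hankel matrices gives $\deg G=\deg G^{-1}\le\nu(G)+m|s|$.

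**Definition.** The **defect** of $G$ for the orders $(p,q)$ is $k=mq-\nu(G)$.

The next lemma is of a classical kind (compare [HD, Ch. 2]). It is proved in the form needed.

**Lemma 1.** *The defect is at most $m\min(p,q)$, and it is nonnegative for ARMA($p,q$) systems. Conversely, a system $G$ of nonnegative defect is a limit of ARMA($p,q$) systems, uniformly on the unit circle. These can be chosen to obey any given strict upper bounds on $r(G)$ and $r(G^{-1})$.*

**Proof:** For an ARMA($p,q$) system, $w^sG^{-1}=(w^{-q}B)^{-1}(w^{-p}A)$. Since $\det(w^{-q}B)$ is a polynomial of degree $mq$ in $z$, it follows that $\nu(G)\le mq$.

Now let $G$ be any system. Consider the polynomial rows $(a,b)$ with $aG=b$. Give each the weight $\max(\deg_wa-p,\deg_wb-q)$. This module has a reduced basis $[A\ B]$ [FO]: it has rank $m$ at every complex $w$, and its matrix of leading coefficients, for these weights, has rank $m$.

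Denote the weights of its rows by $-d_i$. Both halves of each row are nonzero, so $d_i\le\min(p,q)$. Also $A(0)=B(0)$. By the rank condition, $\det A$ does not vanish where $G$ is holomorphic, nor $\det B$ where $G^{-1}$ is.

The matrices $\operatorname{diag}(w^{d_i-q})B$ and $\operatorname{diag}(w^{d_i-p})A$ form a left coprime factorization of $w^sG^{-1}$ over $\mathcal O$. By (1), $\nu(G)=mq-\sum d_i$. So the defect is $\sum d_i\le m\min(p,q)$.

Suppose $\sum d_i\ge0$, and from now on regard the $-d_i$ only as upper bounds for the weights. If some $d_i$ is negative, number the rows so that $d_1<0<d_2$. Let $a,b$ be the coefficients of $w^{p-d_1}$ and $w^{q-d_1}$ in the two halves of the first row. Add

$$\epsilon\,(a\,w^{p-d_2+1},\ b\,w^{q-d_2+1})$$

to the second row. This vanishes at $w=0$. For small $\epsilon\ne0$ it changes the system arbitrarily little, and preserves the strict bounds on the radii.

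Next subtract $\epsilon^{-1}w^{d_2-d_1-1}$ times the new second row from the first. This changes neither the system nor the determinants. The bounds on the weights now hold with $(d_1+1,d_2-1)$ in place of $(d_1,d_2)$. After finitely many steps all $d_i$ are nonnegative. Multiplication by $A(0)^{-1}$ then gives an ARMA($p,q$) model. **Q.E.D.**

Since $\ell_N$ depends continuously on finitely many coefficients, it has the same supremum over the admissible ARMA($p,q$) systems as over $\mathcal M(mq)$. With $H$ the true system, put

$$T_N(n)=2\Big(\sup_{G\in\mathcal M(n)}\ell_N(G)-\ell_N(H)\Big),\qquad T_N(p,q)=T_N(mq)\ \text{ for } s=q-p .$$

Likelihood ratio statistics for the orders are differences of these quantities.

**Remark.** For an ARMA($p,q$) system all the $d_i$ of a reduced basis are nonnegative. The rows of weight at most zero then form a space of dimension $\sum(d_i+1)=k+m$. So the pairs $(A,B)$ representing the system form an affine space of dimension $mk$. Defect zero means identifiability.

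## 4 The shape of the singular points

Fix a system $H$. Systems near it are written as

$$G=H(I-V)^{-1},\qquad V=I-G^{-1}H\in\mathcal H .$$

The one-step prediction error of $G$, when $H$ is true, has mean square $m+\|V\|^2$. Thus $\|V\|^2$ is the Fisher metric at $H$.

Put $F=w^sH^{-1}$ and $n_0=\nu(H)$. Take coprime factorizations over $\mathcal O$, and a Bezout identity,

$$F=L^{-1}(LF)=MD^{-1},\qquad XD+YM=I .$$

Both $L$ and $M$ are invertible on the unit circle. Dividing by spectral factors which are invertible in $\mathcal O$, the factorizations can be chosen with **$L$ and $M$ unitary on the circle**. Note that on the right it is the numerator which is normalized. This is what adapts the construction to the Fisher metric.

Let $\mathcal T=\{V\in\mathcal H:P(LVM)=0\}$, and let $\Pi$ be the orthogonal projection onto $\mathcal T$. Define

$$\Phi(V)=LVM\,(I-YVM)^{-1},\qquad \Psi(V)=\big(\Pi V,\ P\Phi(V)\big). \tag{3}$$

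The differential of $\Psi$ at zero is $JV=(\Pi V,P(LVM))$.

**Theorem 1.** *Let $H$ be any system, and let $\rho_0=\max(r(H),r(H^{-1}))$.*

*(a) The space $\mathcal T$ has dimension $d=m(2n_0-ms)$, and consists of rational matrices of radius at most $\rho_0$. The map $J$ is an isometry of $\mathcal H$ onto $\mathcal T\times\mathcal H$. For $V,V'$ small in $\mathcal H_1$,*

$$\|\Psi(V)-\Psi(V')-J(V-V')\|\le C\,(\|V\|_1+\|V'\|_1)\,\|V-V'\|. \tag{4}$$

*(b) For each $\beta\in(\rho_0,1]$, $\Psi$ is an analytic diffeomorphism between neighbourhoods of zero in $\mathcal H_\beta$ and in $\mathcal T\times\mathcal H_\beta$.*

*(c) Let $V$ be small in $\mathcal H_1$, and let $\Psi(V)=(t,Z)$. Then $G=H(I-V)^{-1}$ is a system if and only if $Z$ is rational. In that case*

$$\boxed{\ \nu(G)=n_0+\deg Z\ }$$

**Proof:** (a) The series $L^*$ and $M^*$ contain only nonnegative powers of $w$. So $Z\mapsto L^*ZM^*$ is an isometry of $\mathcal H$ into itself, and its adjoint is $V\mapsto P(LVM)$. Hence $J$ is a surjective isometry, with

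$$J^{-1}(t,Z)=t+L^*ZM^*,\qquad \mathcal T=(\mathcal H\ominus L^*\mathcal H)\oplus L^*(\mathcal H\ominus\mathcal HM^*).$$

For a rational inner matrix $\Theta$, the space $\mathcal H\ominus\Theta\mathcal H$ has dimension $m\operatorname{wind}\det\Theta$, and its elements are rational with poles among those of $\Theta$. The same holds for multiplication on the right. By (1), and because $M=FD$,

$$\operatorname{wind}\det L=-n_0,\qquad \operatorname{wind}\det M=ms-n_0. \tag{5}$$

This gives the dimension. The poles of $L^*=L^{-1}$ and $M^*=M^{-1}$ are those of $F$ and $F^{-1}$ in $|z|<1$, so they have modulus at most $\rho_0$.

For (4), write

$$\Phi(V)-LVM=LVM\,YVM\,(I-YVM)^{-1}.$$

Replace $V$ by $V'$ in one factor at a time. In each resulting term, estimate $V-V'$ in $L^2$ and the other factors in the supremum norm.

(b) The matrices $L,M,Y,L^*,M^*$ have finite $\beta$-norm. So $\Psi$ is analytic near zero in $\mathcal H_\beta$, and $J$, $J^{-1}$ are bounded for this norm. The inverse function theorem applies. The local inverses agree for different $\beta$, since $\|\cdot\|_1\le\|\cdot\|_\beta$.

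(c) Choose $X_1,Y_1\in\mathcal O$ with $LX_1+LFY_1=I$. Then

$$\begin{pmatrix}X&Y\\-LF&L\end{pmatrix}\begin{pmatrix}D&-Y_1\\M&X_1\end{pmatrix}=\begin{pmatrix}I&*\\0&I\end{pmatrix},$$

so the first factor is invertible over $\mathcal O$.

Suppose $V$ is rational. Since it is small, $G$ is a system. Let $M'D'^{-1}$ be a right coprime factorization of $w^sG^{-1}=(I-V)F$. Using $X+YF=D^{-1}$, one finds

$$\begin{pmatrix}X&Y\\-LF&L\end{pmatrix}\begin{pmatrix}D'\\M'\end{pmatrix}=\begin{pmatrix}I-YVM\\-LVM\end{pmatrix}D^{-1}D' .$$

The right side is therefore a right coprime factorization of $-\Phi(V)$. For small $V$, $\det(I-YVM)$ has winding number zero. By (1),

$$\deg Z=\deg\Phi(V)=\operatorname{wind}\det D-\operatorname{wind}\det D'=\nu(G)-n_0 .$$

Conversely, suppose $Z$ is rational. Then $\Phi=\Phi(V)$ extends meromorphically to $|z|<1$, continuously up to the circle. Solving (3) gives

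$$V=(L+\Phi Y)^{-1}\Phi M^{-1},$$

and $L+\Phi Y$ is invertible on the circle because $\Phi$ is small. So $V$ has such an extension too. It is also holomorphic for $|z|>1$, including infinity. By Morera's theorem it is meromorphic on the sphere, hence rational. **Q.E.D.**

Thus, near a system of defect $k\ge0$, the set $\{\nu\le mq\}$ is the product of a Euclidean space of dimension $m^2(p+q)-2mk$ and the cone $\{\deg Z\le k\}$. This identifies the cone suggested in [FN]. No separation between the new poles and those of $H$ is required.

## 5 The likelihood ratio

### 5.1 Two estimates for rational matrices

**Lemma 2.** *Let $\tau<\beta\le1$ and $h\ge1$. There is a constant $C$ such that $\|U\|_\beta\le C\|U\|$ for every rational matrix or row $U=\sum_{j\ge0}U_jw^j$ with $\deg U\le h$ and $r(U)\le\tau$.*

**Proof:** Write $U=Q/g$, with $g=\prod_{i=1}^h(1-a_iw)$, $|a_i|\le\tau$, and $Q$ a polynomial of degree at most $h$. Then $\|Q\|\le2^h\|U\|$ and $\|1/g\|_\beta\le(1-\tau/\beta)^{-h}$. **Q.E.D.**

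Consequently, for $U\in\mathcal H$ of bounded degree and of radius bounded away from $1$,

$$|\langle U,x\rangle|\le C\,\|U\|\,|x|. \tag{6}$$

Only points with $\|Z-Z_0\|\le2C|x|$ matter in (2). So $\Lambda_k(\cdot\,;Z_0)$ is finite, and is Lipschitz on bounded subsets of $\mathcal X$, **uniformly in $Z_0\in C_k$**.

The chart moves poles slightly. The next lemma shows that this is harmless, however large $Z_0$ may be.

**Lemma 3.** *Given $k$, $\rho_1<\rho$ and $\epsilon>0$, the following holds for all small $\theta>0$. For $Z_0\in C_k(\rho_1)$ and $Z\in C_k(\rho+\theta)$, there is $Z'\in C_k(\rho-\theta)$ with $\|Z'-Z\|\le\epsilon\|Z-Z_0\|$.*

**Proof:** Fix $\rho_2\in(\rho_1,\rho)$, and divide $(\rho_1,\rho_2)$ into $k+1$ equal open intervals. One of them contains the modulus of no pole of $Z$. Let $\Gamma$ be the circle centred at zero whose radius is its midpoint. Expand $Z=Z^{\rm in}+Z^{\rm out}$ in partial fractions, according to the position of the poles relative to $\Gamma$. The two degrees add up to $\deg Z$.

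Put $U=Z-Z_0$. The distance from $\Gamma$ to its poles is bounded below. Writing $U=Q/g$ as in Lemma 2 shows that $U$ is bounded by $C\|U\|$ on $\Gamma$. Cauchy's formula gives $\|U^{\rm in}\|\le C\|U\|$. Since $Z^{\rm out}=U-U^{\rm in}$, also $\|Z^{\rm out}\|\le C\|U\|$.

Take $Z'(w)=Z^{\rm in}(w)+Z^{\rm out}(\lambda w)$, where $\lambda=(\rho-\theta)/(\rho+\theta)$. For $\theta<\rho-\rho_2$ it belongs to $C_k(\rho-\theta)$. By Lemma 2,

$$\|Z'-Z\|\le\sum_j(1-\lambda^j)\|Z_j^{\rm out}\|\le C(1-\lambda)\|U\| .$$

**Q.E.D.**

### 5.2 Expansion of the likelihood

The true system is now allowed to depend on $N$.

**Assumption (A).** The sample of size $N$ is generated by a system $H_N$ with

$$\nu(H_N)\le n_1,\qquad r(H_N),\ r(H_N^{-1})\le\rho_0<\rho .$$

Moreover $\|H_N-H\|\to0$ for a system $H$ obeying the same bounds.

No rate of convergence is assumed. By Lemma 2 and continuity of inversion, $H_N^{\pm1}\to H^{\pm1}$ in every norm $\|\cdot\|_\beta$ with $\beta>\rho_0$.

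Define $\xi_N\in\mathcal X$ by

$$(\xi_N)_j=N^{-1/2}\sum_{t=1}^Ne_te_{t-j}^T .$$

Its entries are uncorrelated and have variance one. Finitely many of them are jointly asymptotically normal, by the central limit theorem for finitely dependent sequences. Since $\mathbb E\|(\xi_N)_j\|\le m$, the tails are uniformly small in $\mathcal X$. Hence $\xi_N$ converges in law to a white element $\xi$. Put

$$f_N(U)=2\langle U,\xi_N\rangle-\|U\|^2,\qquad U_N(G)=\sqrt N\,(I-G^{-1}H_N).$$

**Lemma 4.** *Assume (A), and fix $n\ge n_1$.*

*(a) The supremum of $\|U_N(G)\|$ over the $G\in\mathcal M(n)$ with $\ell_N(G)\ge\ell_N(H_N)-1$ is $O_P(1)$.*

*(b) For each $K$, uniformly over the $G\in\mathcal M(n)$ with $\|U_N(G)\|\le K$,*

$$2\big(\ell_N(G)-\ell_N(H_N)\big)=f_N(U_N(G))+o_P(1).$$

**Proof:** Fix $\beta\in(\rho,1)$. Let $\tilde e_t$ be the residuals of $H_N$, set equal to zero for $t\le0$. For $t\ge1$, the $L^2$ norm of $\tilde e_t-e_t$ is at most $C\beta^t$. Put

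$$S_{ij}=\frac1N\sum_{t=1}^N\tilde e_{t-i}\tilde e_{t-j}^T\qquad(i,j\ge0).$$

Replacing $\tilde e$ by $e$ changes $S_{ij}$ by at most $C(1+i+j)/N$ in $L^1$. After the replacement, its $L^1$ distance from $\delta_{ij}I$ is at most $CN^{-1/2}$. Therefore

$$K_N=\sqrt N\sum_{i,j\ge0}\beta^{i+j}\|S_{ij}-\delta_{ij}I\|=O_P(1),\qquad \sum_{j\ge1}\beta^j\|\sqrt NS_{0j}-(\xi_N)_j\|=o_P(1). \tag{7}$$

Let $W=I-G^{-1}H_N$. The residuals of $G$ are exactly $(I-W)\tilde e$. So

$$S(G)=S_{00}-\sum_{j\ge1}\big(W_jS_{j0}+S_{0j}W_j^T\big)+\sum_{i,j\ge1}W_iS_{ij}W_j^T. \tag{8}$$

For a unit vector $u$, the row $u^TW$ has bounded degree and radius at most $\rho$. Lemma 2 gives $\|u^TW_j\|\le C\beta^j\|u^TW\|$. Thus

$$u^TS(G)u\ge u^TS_{00}u-\frac{CK_N}{\sqrt N}\|u^TW\|+\Big(1-\frac{CK_N}{\sqrt N}\Big)\|u^TW\|^2 .$$

With probability tending to one it follows, for all $G\in\mathcal M(n)$ at once, that

$$S(G)\succeq S'+\tfrac12\sum_jW_jW_j^T,\qquad S'=S_{00}-\frac{C'K_N^2}{N}I,\qquad 0\prec S'\preceq2I .$$

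Hence $\det S(G)\ge(1+\|W\|^2/4)\det S'$. The condition in (a) says that $\det S(G)\le\exp(2/N)\det S_{00}$. Since $\det S_{00}/\det S'=1+O_P(1/N)$, part (a) follows.

For $U=\sqrt NW$ with $\|U\|\le K$, (7) and (8) give

$$N\big(S(G)-S_{00}\big)=\sum_j\big(U_jU_j^T-U_j(\xi_N)_j^T-(\xi_N)_jU_j^T\big)+o_P(1).$$

This is $O_P(1)$, and $S_{00}\to I$ in probability. The first-order expansion of $\log\det$ proves (b). **Q.E.D.**

### 5.3 The limit law

Use the chart of Theorem 1 at the limit $H$. Put $V_N=I-H_N^{-1}H$. For large $N$, define $t_N$ and $Z_N$ by

$$\Psi(V_N)=(t_N,\ Z_N/\sqrt N).$$

Fix $\rho_1\in(\rho_0,\rho)$. Since $V_N\to0$ in $\mathcal H_{\rho_1}$, Theorem 1 shows that $Z_N\in C_{n_1-n_0}(\rho_1)$. The sequence $Z_N$ may be unbounded. It vanishes when $H_N=H$.

**Theorem 2.** *Assume (A), and let $n_0=\nu(H)$. Put $X_N=\|\Pi\xi_N\|^2$ and $\eta_N=P(L\xi_NM)$. Then, for every $n\ge n_1$,*

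$$\boxed{\ T_N(n)=X_N+\Lambda_{n-n_0}(\eta_N;Z_N)+o_P(1)\ }$$

*The pair $(X_N,\eta_N)$ converges in law to an independent pair, formed by a chi-square variable with $m(2n_0-ms)$ degrees of freedom and a white element $\eta$.*

**Proof:** The coefficients of $L$, of $M$ and of an orthonormal basis of $\mathcal T$ decay geometrically. So $J$ extends continuously to a map $\mathcal X\to\mathcal T\times\mathcal X$, and $J\xi_N$ converges in law to $J\xi$. Since $J$ is a surjective isometry on $\mathcal H$, the coordinates of $J\xi$ are the products of $\xi$ with an orthonormal family. They are therefore independent $N(0,1)$ variables. This proves the last assertion.

Put $k=n-n_0$, and

$$\mathcal U_N=\{U_N(G):G\in\mathcal M(n)\},\qquad \mathcal V_N(\tau)=J^{-1}\big(\mathcal T\times(C_k(\tau)-Z_N)\big).$$

Maximizing separately in the two coordinates gives

$$\sup_{\mathcal V_N(\rho)}f_N=X_N+\Lambda_k(\eta_N;Z_N). \tag{9}$$

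Fix $K$, and $\theta>0$ with $\rho_1<\rho-\theta$ and $\rho+\theta<1$. Two approximations are needed. In both, $V=I-G^{-1}H$, so that

$$U_N(G)=\sqrt N\,(V-V_N)\,H^{-1}H_N. \tag{10}$$

*1) The points of $\mathcal U_N$ of norm at most $K$ are uniformly within $o(1)$ of $\mathcal V_N(\rho+\theta)$.*

By (10), $V\to0$ in $\mathcal H$. Its degree is bounded and its radius is at most $\rho$, so $V\to0$ in $\mathcal H_{\rho+\theta}$. By Theorem 1, $\Psi(V)=(t,Z/\sqrt N)$ with $Z\in C_k(\rho+\theta)$. Now (4) and (10) give

$$\big(\sqrt N(t-t_N),\ Z-Z_N\big)=JU_N(G)+o(1). \tag{11}$$

*2) The points of $\mathcal V_N(\rho-\theta)$ of norm at most $K$ are uniformly within $o(1)$ of $\mathcal U_N$.*

Write the point as $J^{-1}(\sqrt N(t-t_N),Z-Z_N)$. By Lemma 2, $(t,Z/\sqrt N)\to0$ in $\mathcal T\times\mathcal H_\rho$. So $V=\Psi^{-1}(t,Z/\sqrt N)$ tends to zero in $\mathcal H_\rho$. By Theorem 1(c), $G=H(I-V)^{-1}$ is a system with $\nu(G)\le n$. It is admissible because $\|G^{-1}\|_\rho<\infty$. Inequality (4) gives first $\|V-V_N\|\le2K/\sqrt N$, and then (11).

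All the matrices compared have bounded degree and radius at most $\rho+\theta$. By (6), both approximations change $f_N$ by $o_P(1)$.

By (6) and Lemma 4(a), all the suprema can be restricted to $\|U\|\le K$, outside an event whose limiting probability is small when $K$ is large. Lemma 4(b) therefore gives

$$\sup_{\mathcal V_N(\rho-\theta)}f_N-o_P(1)\ \le\ T_N(n)\ \le\ \sup_{\mathcal V_N(\rho+\theta)}f_N+o_P(1).$$

The supremum (9) also lies between these two suprema. By Lemma 3 and (6), they differ by at most $C\epsilon|\xi_N|^2$, where $\epsilon$ can be made arbitrarily small with $\theta$, independently of $N$. **Q.E.D.**

## 6 Tests for the orders

### 6.1 A fixed true system

Convergence in law is denoted by $\Rightarrow$.

**Theorem 3.** *Let the true system $H$ be fixed, with $r(H),r(H^{-1})<\rho$. In (a), (b) and (d), let it have defect $k\ge0$ for the orders $(p,q)$.*

*(a) With independent terms on the right,*

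$$T_N(p,q)\Rightarrow\chi^2_{m^2(p+q)-2mk}+\Lambda_k(\eta).$$

*(b) For $j\ge1$,*

$$T_N(p+j,q+j)-T_N(p,q)\Rightarrow\Lambda_{k+mj}(\eta)-\Lambda_k(\eta).$$

*(c) If $H$ has McMillan degree $n$, the likelihood ratio statistic for state dimension $n$ against $n+j$ converges in law to $\Lambda_j(\eta)$. This depends neither on $H$ nor on $n$.*

*(d) Let $(p',q')$ be $(p+1,q)$ or $(p,q+1)$, and let $k+j$ be the defect for $(p',q')$. Then $0\le j\le m$, and*

$$T_N(p',q')-T_N(p,q)\Rightarrow\|\zeta_1(I-E)\|^2-\|E\zeta_1\|^2+\Lambda_{k+j}\big(P(\zeta\Delta')\big)-\Lambda_k\big(P(\Delta\zeta)\big).$$

*Here $\zeta$ is white, $E=\operatorname{diag}(I_j,0)$, $\Delta=I-E+w^{-1}E$ and $\Delta'=E+w^{-1}(I-E)$.*

**Proof:** Parts (a)–(c) are Theorem 2 with $Z_N=0$. In (a) and (b), $n_0=mq-k$. In (c), $s=0$.

For (d), take first $(p',q')=(p+1,q)$, and mark its factors with primes. Then $F'=w^{-1}F$. By the Bezout identity, every $Q\in\mathcal O$ with $QF\in\mathcal O$ is a left multiple of $L$, and likewise for $F'$ and $L'$. Since $LF'$ and $w^{-1}L'F$ belong to $\mathcal O$, the matrix $\Theta=LL'^{-1}$ satisfies

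$$\Theta\in\mathcal O,\qquad w^{-1}\Theta^{-1}\in\mathcal O .$$

As $\Theta^{-1}=\Theta^*$, this forces $\Theta=\Theta_0+\Theta_1w^{-1}$. Unitarity then gives $\Theta=\Theta(1)(I-E_1+w^{-1}E_1)$, where $E_1=\Theta_1^T\Theta_1$ is an orthogonal projection. By (5), its rank is $j$.

The same argument applied to $F^{-1}$ shows that $M^{-1}M'$ has this form, with rank $m-j$. Absorbing constant orthogonal factors, one may take

$$L=\Delta L',\qquad M'=M\Delta' .$$

Put $\zeta=P(L'\xi M)$, which is white as in the proof of Theorem 2. Then $P(L\xi M)=P(\Delta\zeta)$ and $P(L'\xi M')=P(\zeta\Delta')$. If $\xi$ is replaced by an element of $\mathcal H$, the isometry of $J$ and $J'$ gives

$$\|\Pi'\xi\|^2-\|\Pi\xi\|^2=\|P(\Delta\zeta)\|^2-\|P(\zeta\Delta')\|^2=\|\zeta_1(I-E)\|^2-\|E\zeta_1\|^2 .$$

The equality of the first and last members extends to $\mathcal X$ by continuity. Subtracting the two expansions of Theorem 2, which use the same $\xi_N$, proves the assertion.

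For $(p,q+1)$ one has $F'=wF$. The same argument gives $L'=\Delta'L$ and $M=M'\Delta$. The limit is the displayed one with all matrices transposed, and transposition preserves both the cones and the white law. **Q.E.D.**

### 6.2 Uniform critical values

A limit at each fixed system says nothing about systems close to a singular point. To control these, call a **bounded family** a set of the form

$$\mathcal K=\{H\text{ ARMA}(p,q):\ r(H),r(H^{-1})\le\rho_0,\ \ \|H\|+\|H^{-1}\|\le K\},\qquad \rho_0<\rho .$$

Fix $j\ge1$ and $\alpha\in(0,1)$. Let $c_\alpha$ be the infimum of the numbers $c$ such that

$$\mathbb P\big(\Lambda_{k+mj}(\eta+Z)-\Lambda_k(\eta+Z)>c\big)\le\alpha\qquad\text{for all }0\le k\le m\min(p,q),\ \ Z\in C_k .$$

Expanding (2) shows that $\Lambda_k(x;Z)=\Lambda_k(x+Z)-2\langle Z,x\rangle-\|Z\|^2$. So the difference above equals $\Lambda_{k+mj}(\eta;Z)-\Lambda_k(\eta;Z)$. This is at most $\Lambda_{2k+mj}(\eta)$, and therefore $c_\alpha$ is finite.

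**Theorem 4.** *If $c>c_\alpha$, then for every bounded family*

$$\limsup_{N\to\infty}\ \sup_{H\in\mathcal K}\ \mathbb P_H\big(T_N(p+j,q+j)-T_N(p,q)>c\big)\le\alpha .$$

*If $c<c_\alpha$, this fails for some bounded family.*

**Proof:** Take any sequence $H_N\in\mathcal K$. Written as in Lemma 2, $H_N$ and $H_N^{-1}$ have bounded numerators and denominators. Also, the rank of a Hankel matrix cannot increase in the limit. So every subsequence has a further subsequence satisfying (A) with $n_1=mq$. By Lemma 1, the defect $k$ of its limit lies between $0$ and $m\min(p,q)$.

Along it, Theorem 2 shows that the statistic is

$$\Lambda_{k+mj}(\eta_N;Z_N)-\Lambda_k(\eta_N;Z_N)+o_P(1).$$

Realize the convergence of $\eta_N$ to $\eta$ almost surely, by Skorokhod's theorem. The Lipschitz bound following (6) is uniform in $Z_N$, so $\eta_N$ can be replaced by $\eta$. This proves the first assertion.

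For $c<c_\alpha$, choose $k$ and $Z$ violating the defining inequality. Write $k=\sum d_i$ with $0\le d_i\le\min(p,q)$. Let $H$ be diagonal, with irreducible entries of exact orders $(p-d_i,q-d_i)$ and with poles and zeros in $|z|<\rho$. Its defect is $k$. Choose $\rho_0<\rho$ larger than the radii of $H$, $H^{-1}$ and $Z$.

By Theorem 1, for large $N$ the system with coordinates $(0,Z/\sqrt N)$ has nonnegative defect, and both its radii are below $\rho_0$. Approximate it within $o(N^{-1/2})$ by an ARMA($p,q$) system $H_N$, using Lemma 1. These $H_N$ lie in a bounded family, and $Z_N\to Z$ by (4). So the statistic converges in law to $\Lambda_{k+mj}(\eta+Z)-\Lambda_k(\eta+Z)$, and the lower limit of its rejection probability exceeds $\alpha$. **Q.E.D.**

## 7 The cost of non-identifiability

### 7.1 Prediction loss

Let $\hat G_N$ be an admissible ARMA($p,q$) system whose log-likelihood is within $o_P(1)$ of the supremum. Its loss is

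$$\mathcal E_N=\|I-\hat G_N^{-1}H\|^2 .$$

This is the excess mean square of its standardized one-step prediction error, on an independent copy of the series.

**Theorem 5.** *There is an absolute constant $C$ with the following properties.*

*(a) For $k\ge1$,*

$$mk\le\mathbb E\Lambda_k(\eta)\le Ck\Big(m+\log\frac{k}{1-\rho}\Big).$$

*(b) Under the assumptions of Theorem 3(a), $N\mathcal E_N=T_N(p,q)+o_P(1)$.*

*(c) For $p+q\ge1$, every bounded family $\mathcal K$, and every truncation level $b>0$,*

$$\limsup_{N\to\infty}\ \sup_{H\in\mathcal K}\ \mathbb E_H\min(N\mathcal E_N,b)\le C\,m(p+q)\Big(m+\log\frac{p+q}{1-\rho}\Big).$$

**Proof:** (a) The polynomials $\sum_{i=1}^kZ_iw^i$ with only the first row nonzero form a linear subspace of $C_k$ of dimension $mk$. This gives the lower bound.

For the upper bound, the unit ball of $C_k$ is covered by small balls, with complex centres allowed. For distinct complex $a_1,\dots,a_k$ of modulus at most $\rho$, put

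$$\mathcal Y_a=\Big\{\sum_{i=1}^k\frac{u_iv_i^T}{z-a_i}:\ u_i,v_i\in\mathbb C^m\Big\}.$$

This is linearly isomorphic to the product of $k$ copies of the cone of matrices of rank at most one. So it is an algebraic cone of dimension $h=k(2m-1)$ and of degree $\binom{2m-2}{m-1}^k\le4^{mk}$, however close together the $a_i$ are.

Two classical facts about such a cone are used [CK]. Its $2h$-dimensional volume in a ball of radius $t$ centred at any of its points is at least $\pi^ht^{2h}/h!$. For a ball centred at the vertex, the volume is this number times the degree. Comparing volumes shows that, for $\epsilon\le1$, the unit ball of $\mathcal Y_a$ has an $\epsilon$-net of at most $4^{mk}(3/\epsilon)^{4mk}$ points.

Now let $Z\in C_k$ have norm at most one and poles $b_1,\dots,b_k$, the list being completed with zeros if necessary. By Potapov's factorization of its left inner denominator, there are orthogonal projections $E_i$ of rank one such that $\Theta_bZ$ has no poles in $|z|\le1$, where

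$$\Theta_b=\prod_{i=1}^k\Big(I-E_i+\frac{z-b_i}{1-\bar b_iz}E_i\Big).$$

If $|a_i-b_i|\le\delta$ for all $i$, then $\Theta_a-\Theta_b$ has operator norm at most $2k\delta/(1-\rho)$ on the circle. The poles of $\Theta_a^{-1}$ in the disc are simple, with residues of rank one. Hence $P(\Theta_a^{-1}\Theta_bZ)$ lies in the unit ball of $\mathcal Y_a$, within $2k\delta/(1-\rho)$ of $Z$.

Take $\delta=\epsilon(1-\rho)/2k$. Choose the $a_i$ from $k$ disjoint $\delta$-nets of the disc, each of at most $(C/\delta)^2$ points. The number of balls of radius $2\epsilon$ needed to cover the unit ball of $C_k$ then has logarithm at most

$$Cmk\log\frac3\epsilon+2k\log\frac{Ck}{\epsilon(1-\rho)} .$$

Dudley's inequality bounds $\mathbb E\sqrt{\Lambda_k(\eta)}$ by an absolute constant times the integral over $0<\epsilon<1$ of the square root of this expression. Also $\sqrt{\Lambda_k(\eta)}$ has variance at most one, being a supremum of centred Gaussian variables of variance at most one [BL]. This proves (a).

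(b), (c) Assume (A) with $n_1=mq$, and let $k$ be the defect of the limit. By Lemma 4, $U_N(\hat G_N)=O_P(1)$. By the first approximation in the proof of Theorem 2, and by Lemma 3, it is within $o_P(1)$ of a point $U\in\mathcal V_N(\rho)$ with

$$f_N(U)=T_N(p,q)+o_P(1).$$

If $H_N=H$, then $\mathcal V_N(\rho)$ is a cone. With $\tau_N=X_N+\Lambda_k(\eta_N)$, it follows that $\langle U,\xi_N\rangle\le\sqrt{\tau_N}\,\|U\|$. Thus

$$\big(\|U\|-\sqrt{\tau_N}\big)^2\le\tau_N-f_N(U)=o_P(1),$$

which proves (b).

In general $C_k-Z_N\subset C_{2k}$, so $\langle U,\xi_N\rangle\le(X_N+\Lambda_{2k}(\eta_N))^{1/2}\|U\|$. Since $f_N(U)\ge-o_P(1)$,

$$N\mathcal E_N\le4\big(X_N+\Lambda_{2k}(\eta_N)\big)+o_P(1).$$

Part (c) follows from (a), the inequality $2k\le m(p+q)$, and the subsequence argument of Theorem 4. **Q.E.D.**

### 7.2 Some examples

**Example 1.** The elements of $C_1$ are the matrices $uv^T/(z-a)$ with $a$ real. Hence

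$$\Lambda_1(\eta)=\sup_{-\rho<a<\rho}(1-a^2)\,\sigma_{\max}^2\Big(\sum_{j\ge1}a^{j-1}\eta_j\Big).$$

For $m=1$ this is the law of [HA]. With $a=\tanh u$, the entries of $\sqrt{1-a^2}\sum a^{j-1}\eta_j$ are independent stationary Gaussian processes in $u$, with covariance $1/\cosh(u-u')$. So $\Lambda_1\to\infty$ in probability as $\rho\to1$. A margin is therefore necessary for the likelihood ratio to remain bounded in probability at singular points.

**Example 2.** Let $m=2$ and $H=I+Bw$, with $B\ne0$ and $B^2=0$. This is a unimodular system of the kind discussed in [FN], being both MA(1) and AR(1). Its defect is zero for the orders $(0,1)$ and $(1,0)$, and one for $(1,1)$. Thus $T_N(0,1)$ and $T_N(1,0)$ converge in law to $\chi^2_4$. In contrast, $T_N(1,1)$ converges to $\chi^2_4+\Lambda_1(\eta)$, where a count of parameters would suggest $\chi^2_8$.

## 8 Conclusions

For given dimension and orders, the singular points of the closed ARMA class are described, to first order in the Fisher metric, by one integer. With a fixed invertibility margin, the same integer determines the limit of the conditional likelihood ratio. In particular, critical values for the test of the true McMillan degree can be obtained once, by fitting models to simulated white noise, and used for every system with poles and zeros inside the margin.

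Theorem 5 supports the suggestion of [FN]. When $m\ge\log\big((p+q)/(1-\rho)\big)$, the asymptotic prediction loss is at most an absolute constant times $m^2(p+q)/N$, its value at identifiable systems. This holds uniformly on bounded families, singular points included.

By Lemma 1, the maximized likelihood does not separate the ARMA($p,p$) class from the class of McMillan degree at most $mp$. The tests given here therefore concern that degree, and do not determine the largest Kronecker index. The exact Gaussian likelihood, and margins which shrink with the sample size, have not been treated.
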